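# A FIRST-MOVE PROOF OF COST-INDEXED BRACKETING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of *Cost-Indexed Bracketing for Checkable Search* shows that pruned libraries of retry blocks bracket the optimal success probability of a hard-budget search. The width bound does not grow with the number of diagnostic branches or refreshes. The original proof first converts an entire policy into phase normal form and tracks the joint law of its unsuccessful exits. We prove the theorem, with the same hypotheses, planners and constant, by changing only the first move of an optimal policy. That policy opens with a run of retries. If a diagnostic comes next, the two commute; otherwise the library supplies a substitute for the run. One induction on the budget then gives the whole bracket. The normal form is not needed, although it follows from the same swap.

## 1 INTRODUCTION

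A searcher with a fixed budget can retry, run a test, or move to a new checkpoint, in any order. A tractable planner considers fewer options: it groups retries into blocks and keeps a small library of them. Theorem 5 of Anonymous (2027), which we call *the source*, certifies such a planner. It gives an executable lower value and an upper value that enclose the unrestricted optimum, and it bounds their difference.

The source's argument has two stages. The first (its Theorems 1–3 and Appendix A) contracts the retry nodes of a policy tree, checks feasibility along each path, matches the joint laws of phase exits, and composes phases by induction on refreshes. This shows that an exact block recursion is optimal. The second stage (its Appendix B) compares the pruned planners with that recursion through two further inductions. We know of no other proof.

The first stage can be omitted. An induction on the budget already controls everything after the planner's first move, so the rest of a policy may stay in any form. All that is needed is one nearly optimal first move, and the distributive law and the library hypothesis provide it.

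Section 2 fixes the model, Section 3 states the results, and Section 4 compares the two proofs. Appendix A is the complete proof of the bracket and invokes no outside result.

## 2 Search interface and the two planners

**States and actions.** The model is the source's. An observed state $\sigma=(b,x,k,r)$ lists the remaining budget, the checkpoint bank, and the diagnostic and refresh quotas. A hidden state $\ell$ lies in $\{1,\dots,K\}$. Each bank offers finitely many actions, with positive integer costs and finitely many outcomes. Given the history, an action's outcome law depends only on $(\ell,x)$. We usually suppress $x$.

- A *completion* $d$ costs $c_d$ and succeeds with probability $s_d(\ell)$. On failure it reports only rejection and changes only the budget.
- A *diagnostic* $j$ costs $a_j$ and one unit of $k$. It reports $y$ with probability $P_{j,y}(\ell)$ and preserves $\ell$ and $x$.
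- A *refresh* $h$ costs $a_h$ and one unit of $r$. With probability $T_{h,z}(\ell,\ell')$ it reports $z$ and moves to bank $x_{h,z}$ and hidden state $\ell'$. With the remaining probability $w_h(\ell)$ it succeeds.

An action is allowed whenever the budget and quota cover it. Stopping is always allowed, and success ends the run. Let $c_*$ be the least completion cost over reachable banks.

**Policies and values.** For a policy $\pi$ starting at $\sigma$, let $g^\pi(\ell)$ be its probability of ending without success. Its value at an unnormalized hidden-state mass $u\ge0$ is

$$\operatorname{val}(\pi,u)=|u|-u^\top g^\pi,\qquad |u|:=\|u\|_1 .$$

There are finitely many deterministic policies, and a randomized policy is a mixture of them. Hence $V(\sigma,u)=\max_\pi\operatorname{val}(\pi,u)$ is attained by a deterministic policy.

**Blocks and libraries.** A *block* $n$ runs each completion $d$ a total of $n_d$ times, unless success comes first. Its failure vector is $f_n=\prod_d(\mathbf 1-s_d)^{n_d}$, taken coordinatewise, and its success vector is $\alpha_n=\mathbf 1-f_n$. Write $n;\pi$ for block $n$ followed by policy $\pi$. With $\odot$ the coordinatewise product, this policy has failure vector $f_n\odot g^\pi$.

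Let $\mathcal N_t$ be the set of blocks of cost exactly $t$ in the current bank. For each bank and each nonempty $\mathcal N_t$, a *library* is a nonempty subset $\widehat{\mathcal N}_t\subseteq\mathcal N_t$ with an allowance $e_t$. The source's hypothesis is that, for some $\rho\ge0$,

$$\max_{n\in\mathcal N_t}v^\top\alpha_n\le\max_{m\in\widehat{\mathcal N}_t}v^\top\alpha_m+e_t|v|\quad(v\ge0),\qquad 0\le e_t\le\delta(t):=\lfloor t/c_*\rfloor\rho. \tag{1}$$

In particular, $e_0=0$.

**Moves.** At $(\sigma,u)$ the planners choose among the following *moves*, whenever budget and quotas permit. A move $\mu$ spends $t_\mu$ on completions, collects success mass $p_\mu$, and has one successor $(\sigma_o,u_o)$ for each continuing outcome $o$.

| Move $\mu$ | $t_\mu$ | $p_\mu$ | Successors $(\sigma_o,u_o)$ |
|---|---|---|---|
| Diagnostic $j$ | $0$ | $0$ | $\big((b-a_j,x,k-1,r),\ u\odot P_{j,y}\big)$ |
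| Block $m\in\widehat{\mathcal N}_t$, then stop | $t$ | $u^\top\alpha_m$ | none |
| Block $m\in\widehat{\mathcal N}_t$, then refresh $h$ | $t$ | $u^\top\alpha_m+(u\odot f_m)^\top w_h$ | $\big((b-t-a_h,x_{h,z},k,r-1),\ T_{h,z}^\top(u\odot f_m)\big)$ |

Put $Q_\mu F=p_\mu+\sum_oF(\sigma_o,u_o)$. The lower and upper planners are

$$L(\sigma,u)=\max_\mu Q_\mu L,\qquad U(\sigma,u)=\min\Big\{|u|,\ \max_\mu\big(Q_\mu U+e_{t_\mu}|u|\big)\Big\}. \tag{2}$$

Both are well defined, because successors have smaller budgets and the empty block followed by stopping is always a move. They are the source's $L_\alpha$ and $U_\alpha$. Capping each block's value separately, as the source does, gives the same $U$, since a diagnostic backup of capped values is at most $|u|$.

## 3 The bracket from one move

**Lemma 1 (A good first move).** *Under (1), every $(\sigma,u)$ has a move $\mu$ with*

$$V(\sigma,u)\le Q_\mu V+e_{t_\mu}|u|.$$

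An optimal policy opens with a possibly empty block. If a diagnostic follows, it can go first at no loss. If a refresh or stop follows, a library block can replace the opening block at a loss of at most $e_t|u|$. Appendix A.1 gives the two calculations.

**Theorem 2 (Cost-indexed bracket; Theorem 5 of the source).** *Assume (1). At any initial state with budget $B$ and any normalized prior, $L$ is the success probability of an executable policy, and*

$$L\le V\le U,\qquad U-L\le\min\{1,\lfloor B/c_*\rfloor\rho\}.$$

Lemma 1 is the inductive step for $V\le U$. The other claims follow from (2) within the same induction, given in Appendix A.2.

**Two by-products.** Neither of the next two statements is used for Theorem 2. A *phase* is the part of a run up to and including the next refresh or stop. If a phase ends without success, its *record* lists its diagnostics and their outcomes in order, its completion counts, its closing action and outcome, and the resulting hidden and observed states.

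**Proposition 3 (Normal form; Theorem 3 of the source).** *Every policy can be replaced by one whose phases each consist of adaptive diagnostics, one block, and a refresh or stop. From each initial hidden state, every initial sequence of records keeps its probability. In particular, exit laws, success in each phase and total success are preserved, and each diagnostic stays in its phase.*

This follows by repeating the swap of Lemma 1 (Appendix B.1).

Call a refresh $h$ at bank $x$ *retentive* if each completion $d$ of $x$ remains available at the same cost in every $x_{h,z}$, with $s_d(\ell',x_{h,z})\ge s_d(\ell,x)$ whenever $T_{h,z}(\ell,\ell')>0$. An example is adding a checkpoint while leaving the hidden task and the old completions unchanged.

**Corollary 4 (Postponing retries).** *Theorem 2 remains true if both planners omit all moves in which a nonempty block precedes a retentive refresh. If all refreshes are retentive, some optimal policy performs all its completions in one final block.*

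The swap now holds as an inequality, which suffices for Lemma 1 (Appendix B.2). It need not preserve exit laws.

## 4 The relationship to the original proof

**What is borrowed.** Linear policy values are the α-vectors of Smallwood & Sondik (1973). Pruning them and accumulating backup errors are standard (Cassandra et al., 1997; Pineau et al., 2006). Three elementary ingredients come from the source: diagnostic and failure factors commute, the envelope can be applied at a mass reweighted by the continuation (its Equation 3), and allowances add up within the budget.

**What is removed.** Our contribution is to apply these ingredients to the first move alone. Table 1 lists the effect.

Table 1: Steps needed to obtain the bracket.

| Step in the source | Here |
|---|---|
| Contract the policy tree; check likelihood and cost on each path (A.1–A.2) | One swap at the root, Equation (4) |
| Match the joint law of unsuccessful exits (A.3) | Not needed |
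| Compose transformed phases by induction on refreshes (A.3) | Not needed |
| Show that the exact phase recursion is complete (A.3) | Not needed |
| Substitute a library block (B.2) | Kept, Equation (5) |
| Inductions for optimism and for width (B.4) | Kept, as one induction |

## 5 SCOPE, RELATED WORK, AND CONCLUSION

Commuting actions to form larger steps goes back at least to Lipton (1975), and partial order reduction applies it to Markov decision processes (Baier et al., 2004). Our proof follows the pattern of stubborn-set arguments in planning, where it is enough to retain the first action of some optimal plan (Wehrle & Helmert, 2014). Moves are temporally extended actions in the sense of Sutton et al. (1999). Paired upper and lower recursions with a recursively bounded gap also underlie the policy certificates of Dann et al. (2019).

**Limits.** As in the source's theorem, the kernels are known and the libraries are supplied. We do not revisit the source's library constructions, grid bound, calibration theorem or experiments. Postponing retries can increase expected expenditure, which the objective does not measure.

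**Conclusion.** The bracket needs only that the planner can nearly match the opening of an optimal policy. One swap or one substitution shows this, and induction on the budget handles the remainder.

## AI USE STATEMENT

An AI system wrote this paper, including its proofs. The proofs have not been machine-checked.

## A THE BRACKET: COMPLETE PROOF

By total probability, a policy that makes move $\mu$ and then follows arbitrary policies $\pi_o$ has value

$$p_\mu+\sum_o\operatorname{val}(\pi_o,u_o)\ \le\ Q_\mu V. \tag{3}$$

### A.1 Proof of Lemma 1

Take an optimal deterministic policy at $(\sigma,u)$. A failed completion has only one outcome, so this policy has the form $n;\pi$, where $n$ is a possibly empty block and $\pi$ does not begin with a completion. Let $t$ be the cost of $n$. By (3), it suffices to find a policy that begins with a move $\mu$ and has value at least $\operatorname{val}(n;\pi,\,u)-e_{t_\mu}|u|$.

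*Case 1: $\pi$ begins with a diagnostic $j$* and continues with $\pi_y$ on outcome $y$. Run $j$ first instead, and continue with $n;\pi_y$. This is allowed because $t+a_j\le b$, completions change neither bank nor quotas, and $\pi_y$ starts at the same observed state as before. The failure vector is unchanged:

$$f_n\odot\sum_yP_{j,y}\odot g^{\pi_y}=\sum_yP_{j,y}\odot\big(f_n\odot g^{\pi_y}\big). \tag{4}$$

The new policy begins with the move $j$ and loses nothing.

*Case 2: $\pi$ begins with a refresh or stops.* Put $v=u\odot g^\pi$, so that $v\ge0$ and $|v|\le|u|$. By (1), some $m\in\widehat{\mathcal N}_t$ satisfies $v^\top(\alpha_n-\alpha_m)\le e_t|v|$. The policy $m;\pi$ is allowed because $m$ also costs $t$. It begins with a move, and its loss is

$$u^\top(f_m\odot g^\pi)-u^\top(f_n\odot g^\pi)=v^\top(\alpha_n-\alpha_m)\le e_t|u|. \tag{5}$$

This proves the lemma. ∎

### A.2 Proof of Theorem 2

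We prove three claims for all $(\sigma,u)$ by strong induction on the budget $b$. Every successor has smaller budget, and at $b=0$ there are no successors, so no separate base case is needed.

*(i) $L$ is the value of a policy, and hence $0\le L\le V$.* Make a move attaining the maximum for $L$ in (2), then follow the policies given by induction. By the left side of (3), the value is $Q_\mu L=L$.

*(ii) $V\le U$.* For the move of Lemma 1, induction gives

$$V\le Q_\mu V+e_{t_\mu}|u|\le Q_\mu U+e_{t_\mu}|u|.$$

Also $V\le|u|$, so $V\le U$ by (2).

*(iii) $U\le L+\delta(b)|u|$.* The successors of any move $\mu$ have budgets at most $b-t_\mu$ and total mass at most $|u|$. The function $\delta$ is nondecreasing and superadditive, so induction and (1) give

$$Q_\mu U+e_{t_\mu}|u|\ \le\ Q_\mu L+\big[\delta(b-t_\mu)+\delta(t_\mu)\big]|u|\ \le\ L+\delta(b)|u|.$$

Maximizing over $\mu$ proves (iii).

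Finally, take $b=B$ and $|u|=1$. The bound $U-L\le1$ follows from $U\le1$ and $L\ge0$. ∎

## B TWO FURTHER USES OF THE SWAP

### B.1 Proof of Proposition 3

Condition on any random seed and use strong induction on the budget. Write the policy as $n;\pi$, as in Appendix A.1. If $\pi$ stops, there is nothing to change. If $\pi$ begins with a refresh, the first phase already has the required form, and we apply the induction hypothesis to each continuation.

If $\pi$ begins with a diagnostic $j$, make the swap (4). From hidden state $\ell$, either order reaches $\pi_y$ without success with probability $f_n(\ell)P_{j,y}(\ell)$. It arrives with the same counts, diagnostic outcome, hidden state and observed state, so all record probabilities agree. Now apply the induction hypothesis to each $n;\pi_y$, which starts at budget $b-a_j$. Prefixing $j$ preserves the required form.

The probability of success in a phase is the probability of entering it minus the probability that it produces a record. Both are sums of the preserved probabilities. ∎

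### B.2 Proof of Corollary 4

In Appendix A.1, suppose that $\pi$ begins with a retentive refresh $h$ and continues with $\pi_z$. Run $h$ first instead, and continue with $n;\pi_z$. The block is still available at cost $t$, so this policy is allowed. For every $\ell$, retentiveness gives

$$\sum_{z,\ell'}T_{h,z}(\ell,\ell')\,f_n(\ell',x_{h,z})\,g^{\pi_z}(\ell')\ \le\ f_n(\ell,x)\sum_{z,\ell'}T_{h,z}(\ell,\ell')\,g^{\pi_z}(\ell').$$

The new policy therefore fails no more often, and its first move is the empty block followed by $h$. The other cases produce no omitted move, so Lemma 1 holds for the reduced set of moves. Appendix A.2 then applies unchanged.

If all refreshes are retentive, take full libraries and $\rho=0$. Then $L=V$, and the policy from claim (i) uses a nonempty block only immediately before stopping. ∎
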